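# Beyond Polytopes: Learning Convex Intersections of Polynomial Threshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every convex set described by $k$ polynomial inequalities of degree $r$ in $\mathbb R^d$ can be PAC learned under the standard Gaussian distribution, to error $\epsilon$, in time
$$d^{O(r)}\,(k/\epsilon)^{O_r(\log^2(2k)/\epsilon^4)}.$$
The exponent of $d$ depends on neither $k$ nor $\epsilon$, and the dependence on $k$ is quasipolynomial. For intersections of $k$ ellipsoids, the best previous bound with an accuracy-independent exponent had a factor $d^{O(k)}$. Without convexity, that factor is necessary for Statistical Query (SQ) algorithms. We also prove an SQ lower bound of $2^{\Omega(\epsilon^{-2/3})}$ for intersections of $O(\epsilon^{-2/3})$ ellipsoids, so exponential dependence on a power of $1/\epsilon$ is inherent in this model.

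Our main tool is a structural theorem for all convex sets: if a tensor of order $j$ influences any Hermite tensor of the set, then it is detected by the moments of degree at most $2j$.

## 1 Introduction

We study the problem of learning a convex region with curved faces from labeled Gaussian examples. The basic example is an intersection of $k$ ellipsoids. More generally, we allow any convex set built from $k$ polynomial threshold functions (PTFs) of degree $r$.

When the faces are flat, Vempala [Vem10] showed that principal component analysis recovers the relevant normal directions. This gives running time $\mathrm{poly}(d,k,1/\epsilon)\cdot k^{O(\log k/\epsilon^4)}$. Curved faces break this approach, since one ellipsoid can depend on all $d$ directions.

Diakonikolas, Kane, Ma, Ren and Tran [DKMRT26] recently learned intersections of $k$ quadratic PTFs in time $d^{O(k)}2^{O_k(\log^3(1/\epsilon))}$. They also proved an SQ lower bound of $d^{\Omega(k)}$, which separates quadratic constraints from linear ones. However, passing from linear to quadratic constraints changes two things. The features become nonlinear, and the target may stop being convex. Their hard instances are unions of parallel slabs, which are far from convex. This suggests the following question.

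> *Is the $d^{\Omega(k)}$ barrier caused by nonlinear features or by the loss of convexity? In particular, can intersections of $k$ ellipsoids be learned in time $d^{O(1)}F(k,1/\epsilon)$?*

We show that convexity removes the barrier, for every fixed degree.

### 1.1 Our Results and Technical Contributions

**Definition 1.1 (Convex functions of PTFs).** Let $\mathcal C_{k,r}$ be the class of functions
$$f(x)=\phi\big(\mathbf 1\{q_1(x)\ge0\},\dots,\mathbf 1\{q_k(x)\ge0\}\big)$$
such that $\phi:\{0,1\}^k\to\{0,1\}$, each $q_i$ is a polynomial on $\mathbb R^d$ of degree at most $r$, and $f^{-1}(1)$ is convex.

Only the target needs to be convex, not the individual constraints. The learner receives independent examples $(x,f(x))$ with $x\sim\mathcal N(0,I_d)$. It must output a hypothesis $h$ with $\Pr[h(x)\ne f(x)]\le\epsilon$.

**Theorem 1.2 (Main algorithmic result).** *For all $k,r\ge1$ and $\epsilon\in(0,1/2)$, the class $\mathcal C_{k,r}$ can be learned to error $\epsilon$, with probability at least $99\%$, using time and samples*
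$$d^{O(r)}\,(k/\epsilon)^{O_r(\log^2(2k)/\epsilon^4)}.$$

For fixed $r$ and $\epsilon$, the running time is polynomial for up to $2^{(\log d)^{1/3}}$ constraints. For $r\ge3$, we know of no published accuracy-independent exponent of $d$, even for two convex constraints. The hypothesis is a PTF of degree $O(r^2\log(2k)/\epsilon^2)$, given by an arithmetic circuit.

For fixed $k$ and $r=2$, the algorithm of [DKMRT26] has a better dependence on $\epsilon$. Our second result shows that SQ algorithms cannot have both advantages.

**Theorem 1.3 (SQ lower bound).** *There is $c>0$ such that the following holds for all large $d$. If an SQ algorithm learns intersections of $k=2d+3$ ellipsoids in $\mathbb R^d$ to error $\epsilon=cd^{-3/2}$, with probability $2/3$, using $Q$ queries of tolerance $\tau$, then $Q/\tau^2\ge2^{\Omega(d)}$.*

This bound is both $2^{\Omega(k)}$ and $2^{\Omega(\epsilon^{-2/3})}$. In particular, it rules out SQ complexity $d^{O(1)}2^{\mathrm{polylog}(k/\epsilon)}$.

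**Technical contributions.** Two tools may be useful elsewhere.

1. *Low-degree certificates from convexity.* For every convex set, the moments of degree at most $2j$ control the influence of order-$j$ tensors on all higher moments (Theorem 3.1). No algebraic assumption is needed.
2. *Feature learning without a regularity lemma.* We turn these certificates into a learner without decomposing the defining polynomials into nearly Gaussian parts (Section 6). This lets one argument handle all degrees.

### 1.2 Technical Overview

**Detecting nonlinear features.** Let $F_\ell$ be the order-$\ell$ Hermite tensor of $f$. We measure the influence of an order-$j$ tensor $T$ by the contractions $F_\ell[T]$. The Hermite polynomial of $T$ is an eigenfunction of the Ornstein–Uhlenbeck operator. If the first $2j$ moments do not detect $T$, we show that it is still an approximate eigenfunction after the Gaussian is restricted to the target. The proof applies Bochner's inequality to its derivatives, from the highest order down. A binomial identity then forces every $F_\ell[T]$ to be small.

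**Products of low-order tensors.** A surface area bound lets us stop at order $L=O(r^2\log(2k)/\epsilon^2)$. By the chain rule, the Hermite tensors of a smoothed target are combinations of products of tensors of order at most $r$. The total weight of these combinations does not depend on $d$.

**Greedy fitting.** We fit such a combination by the Frank–Wolfe method. Each step needs a product tensor that correlates with the current residual. Its factors may be taken from the influential subspaces of the target and of the current hypothesis. Convexity provides the former, and we can compute the latter. Neither dimension depends on $d$.

**Extensions and open problems.** We do not know whether the dependence on $k$ can be polynomial for fixed $\epsilon$. The optimal power of $1/\epsilon$ in the exponent is also open. For SQ algorithms it lies between $2/3$ and $4$, up to logarithmic factors.

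### 1.3 Related Work

**Learning geometric concepts.** Polynomial regression [KOS08, PSW26] and Kane's surface area bound [Kan11] learn $\mathcal C_{k,r}$ in time $d^{\tilde O(k^2r^2/\epsilon^2)}$. For intersections of degree-$r$ PTFs, [DKMRT26] note a bound of $d^{O_{k,r}(\log^2(1/\epsilon))}$. The algorithms for convex concepts in [Vem10, DKS18, DIKM26] require the target to depend on few linear directions. Vári-Kakas and Wiedmer [VW26] estimate a Gaussian truncated to a function of $k$ PTFs, with dimension dependence $d^{O(kr)}$, but do not learn the set.

**Functional inequalities.** The case $j=1$ of Theorem 3.1 is a version of the variance lemmas of [Vem10, DKS18]. Our proof uses the $L^2$ method in the form of Cordero-Erausquin, Fradelizi and Maurey [CFM04], whose improved Poincaré inequality corresponds to $j=2$. Related stability results for these two orders appear in [CF20, HLRV23]. The plan of certifying influence by low-degree moments follows [DKMRT26], whose certificates have degree $2k$.

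**Other tools.** The surface area estimate combines Nazarov's argument for polytopes (see [KOS08]) with a Kac–Rice computation in the spirit of the Gaussian kinematic formula [TA09]. We also use the Frank–Wolfe method [FW56] and the sampling estimator for inner products found in [Tan19]. Computing implicitly with high-order moment tensors goes back at least to [LL22]. The lower bound hides a periodic function, as in [SVWX17], and uses the correlation argument of [BFJ+94].

**Organization of the paper.** Section 2 fixes notation. Section 3 proves the structural theorem, and Section 4 makes it algorithmic. Section 5 approximates the target by products of low-order tensors. Sections 6 and 7 prove Theorems 1.2 and 1.3.

## 2 Preliminaries and Notations

**Notation.** Unless stated otherwise, $x$ and $y$ are independent standard Gaussians in $\mathbb R^d$, with density $\varphi$. Function norms are Gaussian $L^2$ norms. Constants $C_j$ depend only on $j$ and may change between lines. Running times count real arithmetic operations, with spectral decompositions taking polynomial time.

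**Tensors.** Let $\mathcal T_\ell=(\mathbb R^d)^{\otimes\ell}$ with the Frobenius norm. Let $\mathcal S_\ell$ be its symmetric subspace, and let $\mathrm{Sym}$ be the orthogonal projection onto $\mathcal S_\ell$.

For $A\in\mathcal S_\ell$ and $T\in\mathcal T_j$ with $j\le\ell$, let $A[T]\in\mathcal S_{\ell-j}$ be the contraction of $A$ with $T$. Then $A[T]=A[\mathrm{Sym}\,T]$ and $\|A[T]\|\le\|A\|\|T\|$.

For $T\in\mathcal S_j$, let $T_{(a)}$ be $T$ viewed as a $d^a\times d^{j-a}$ matrix, and put $T\circ_aT=T_{(a)}T_{(a)}^\top\in\mathcal T_{2a}$. Its norm is at most $\|T\|^2$.

**Hermite polynomials.** For $T\in\mathcal T_\ell$, define
$$H_T(x)=\frac1{\sqrt{\ell!}}\,\mathbf E_y\langle T,(x+\mathrm iy)^{\otimes\ell}\rangle .$$
The Hermite tensors $F_\ell\in\mathcal S_\ell$ of $f$ are given by $\langle F_\ell,T\rangle=\mathbf E[fH_T]$. They satisfy $f=\sum_\ell H_{F_\ell}$ and $\sum_\ell\|F_\ell\|^2=\|f\|^2$. If $f$ is smooth with derivatives of polynomial growth, then $F_\ell=\mathbf E[\nabla^\ell f]/\sqrt{\ell!}$.

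**Fact 2.1 (Hermite calculus, see [Jan97]).** *Let $T\in\mathcal S_j$, $R\in\mathcal S_m$ and $U\in\mathcal T_\ell$.*

1. *$\|H_T\|=\|T\|$, $\ \partial_iH_T=\sqrt j\,H_{T[e_i]}$, and $\mathbf E|\langle U,(x+\mathrm iy)^{\otimes\ell}\rangle|^2\le2^\ell\ell!\,\|U\|^2$.*
2. *$H_T^2=\sum_{a=0}^jc_{j,a}H_{T\circ_aT}$, where $c_{j,a}$ depends only on $j$ and $a$.*
3. *$\binom{j+m}{j}^{1/2}H_{T\otimes R}=\sum_{b=0}^j\frac{(-1)^b}{b!}\langle\nabla^bH_T,\nabla^bH_R\rangle$.*

To check items 2 and 3, put $w_u=e^{u\cdot x-\|u\|^2/2}=\sum_\ell H_{u^{\otimes\ell}}/\sqrt{\ell!}$. Then compare coefficients in $w_uw_v=e^{u\cdot v}w_{u+v}$ and in $w_{u+v}=e^{-u\cdot v}w_uw_v$.

**Fact 2.2 (Hypercontractivity and anti-concentration [Jan97, CW01]).** *Let $q$ have degree at most $r$ and norm one. Then $\Pr[|q|\le t]\le Crt^{1/r}$ for $t>0$, and $(\mathbf E|q|^s)^{1/s}\le s^{r/2}$ for $s\ge2$. The second bound also holds for tensor-valued $q$.*

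**Fact 2.3 (Bochner's inequality, see [CFM04]).** *Let $d\nu=e^{-V}dx$, where $V$ is smooth and $\nabla^2V\succeq I$. Let $\mathcal Lu=-\Delta u+\nabla V\cdot\nabla u$. For $u\in C_c^\infty$ and smooth $Y$,*
$$\int(\mathcal Lu)Y\,d\nu=\int\nabla u\cdot\nabla Y\,d\nu,\qquad\int(\mathcal Lu)^2d\nu\ge\int\big(\|\nabla u\|^2+\|\nabla^2u\|^2\big)d\nu.$$
*Moreover, $\{\mathcal Lu:u\in C_c^\infty\}$ is dense in the mean-zero subspace of $L^2(\nu)$.*

Let $\sigma$ be $(d-1)$-dimensional surface measure weighted by $\varphi$. The Gaussian surface area of a convex set $K$ with nonempty interior is $\Gamma(K)=\sigma(\partial K)$.

**Fact 2.4 ([KOS08]).** *The Hermite tensors of $\mathbf 1_K$ satisfy $\sum_{\ell>L}\|F_\ell\|^2\le C\,\Gamma(K)/\sqrt L$.*

## 3 Low-Degree Certificates for Convex Targets

In this section we prove the main structural result. It applies to log-concave functions, which include indicators of convex sets.

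**Theorem 3.1.** *Let $f:\mathbb R^d\to[0,1]$ be log-concave, with $\mu=\mathbf Ef>0$. For $j\ge1$ and a unit tensor $T\in\mathcal S_j$, put*
$$\omega(T)=\max_{1\le a\le j}\ \max\big\{\|T[F_a]\|,\ |\langle F_{2a},T\circ_aT\rangle|\big\}.$$
*Then $\|F_\ell[T]\|\le C_j\,(\omega(T)/\mu)^{2^{-j}}$ for every $\ell\ge j$.*

The quantity $\omega(T)$ involves only $F_1,\dots,F_{2j}$. Convexity is essential: the hard instances of [DKMRT26] are nonconstant and have $F_1=\dots=F_{2k-1}=0$.

**Proof.** Convolving $f$ with a narrow Gaussian gives smooth, positive, log-concave functions that converge to $f$ in $L^2$. Both sides of the claim are continuous under this limit, so we may assume that $f$ is smooth and positive. Fact 2.3 then applies to $d\nu=f\varphi\,dx$. We may also assume $\omega:=\omega(T)\le\mu$, since $\|F_\ell[T]\|\le1$.

Write $\langle\cdot,\cdot\rangle_f$ and $\|\cdot\|_f$ for the inner product and norm of tensor-valued functions in $L^2(\nu)$. Since $f\le1$, this norm is at most the Gaussian one. Put $\|Y\|_{1,f}^2=\|Y\|_f^2+\|\nabla Y\|_f^2$.

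Let $P_b=\nabla^bH_T$. For $0\le b\le j$, define
$$\Lambda_b(Y)=\langle P_{b+1},\nabla Y\rangle_f-(j-b)\langle P_b,Y\rangle_f,\qquad\varepsilon_b=\sup_Y\frac{|\Lambda_b(Y)|}{\|Y\|_{1,f}}.$$
Here $Y$ ranges over nonzero $\mathcal T_b$-valued functions that are a polynomial plus a $C_c^\infty$ function. Thus $\varepsilon_b$ measures how far $P_b$ is from an eigenfunction of $\mathcal L$ with eigenvalue $j-b$. Note that $\varepsilon_j=0$.

**Step 1: What the low-degree moments control.** We claim that for $b<j$,
$$\|\mathbf E[fP_b]\|\le C_j\omega,\qquad|\Lambda_b(P_b)|\le C_j\omega.\tag{1}$$
The entries of $P_b$ are $\sqrt{j!/(j-b)!}\,H_{T[e_I]}$, where $e_I$ ranges over the standard basis of $\mathcal T_b$. Hence $\mathbf E[fP_b]=\sqrt{j!/(j-b)!}\,T[F_{j-b}]$, which gives the first bound.

For the second, use Fact 2.1(2) and the identity $\sum_IT[e_I]\circ_aT[e_I]=T\circ_aT$. They show that
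$$\|P_{b+1}(x)\|^2-(j-b)\|P_b(x)\|^2$$
is a linear combination of the $H_{T\circ_aT}$, $0\le a\le j$, with coefficients bounded by $C_j$. Its Gaussian mean is zero, so the term $a=0$ is absent. Multiplying by $f$ and taking expectations proves (1).

**Step 2: A recursion for $\varepsilon_b$.** Fix $b<j$, and write
$$n=j-b,\qquad P=P_b,\qquad m=\mathbf E[fP]/\mu,\qquad\bar P=P-m.$$
By (1), $\|m\|_f^2\le C_j\omega^2/\mu\le C_j\omega$.

Let $\xi\in(0,1)$. Applying Fact 2.3 to each entry, choose a $\mathcal T_b$-valued $u\in C_c^\infty$ with $\|\mathcal Lu-\bar P\|_f\le\xi$. Then
$$\big|\langle\nabla u,\nabla Y\rangle_f-\langle\bar P,Y\rangle_f\big|\le\xi\|Y\|_f,\qquad\|\nabla u\|_{1,f}\le\|\bar P\|_f+\xi.\tag{2}$$
Put $W=\nabla P-n\nabla u$. By (2), $\Lambda_b(Y)$ differs from $\langle W,\nabla Y\rangle_f-n\langle m,Y\rangle_f$ by at most $n\xi\|Y\|_f$. Therefore
$$\varepsilon_b\le\|W\|_f+n\|m\|_f+n\xi.\tag{3}$$

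To bound $W$, put $Z=\nabla P-2n\nabla u$, so that $\|Z\|_{1,f}\le C_j$. Expanding the square and using the definition of $\Lambda_{b+1}$ gives
$$\begin{aligned}\|W\|_{1,f}^2&=\langle P_{b+1},Z\rangle_f+\langle P_{b+2},\nabla Z\rangle_f+n^2\|\nabla u\|_{1,f}^2\\&=n\langle\nabla P,Z\rangle_f+\Lambda_{b+1}(Z)+n^2\|\nabla u\|_{1,f}^2.\end{aligned}$$
Taking $Y=P$ in (2) gives $\langle\nabla P,Z\rangle_f\le\|\nabla P\|_f^2-2n\|\bar P\|_f^2+C_j\xi$. Since $\|\bar P\|_f^2=\|P\|_f^2-\|m\|_f^2$, we obtain
$$\begin{aligned}\|W\|_{1,f}^2&\le n\big(\|\nabla P\|_f^2-n\|\bar P\|_f^2\big)+C_j(\varepsilon_{b+1}+\xi)\\&=n\Lambda_b(P)+n^2\|m\|_f^2+C_j(\varepsilon_{b+1}+\xi).\end{aligned}$$
Combine this with (1) and (3), and let $\xi\to0$. This yields $\varepsilon_b^2\le C_j(\omega+\varepsilon_{b+1})$. Starting from $\varepsilon_j=0$, and using $\omega\le\omega/\mu\le1$, we conclude that
$$\varepsilon_*:=\max_b\varepsilon_b\le C_j(\omega/\mu)^{2^{-j}}.$$

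**Step 3: Passing to high-degree moments.** Let $R\in\mathcal S_{\ell-j}$ be a unit tensor, and put $I_b=\langle P_b,\nabla^bH_R\rangle_f$. By Fact 2.1(1), $\|\nabla^bH_R\|_f^2\le\ell^b$. Hence for $b<j$,
$$|I_{b+1}-(j-b)I_b|=|\Lambda_b(\nabla^bH_R)|\le2\ell^{j/2}\varepsilon_*.$$
It follows that $I_b$ is within $C_j\ell^{j/2}\varepsilon_*$ of $\frac{j!}{(j-b)!}I_0$. By Fact 2.1(3),
$$\binom\ell j^{1/2}\langle F_\ell[T],R\rangle=\sum_{b=0}^j\frac{(-1)^b}{b!}I_b=I_0\sum_{b=0}^j(-1)^b\binom jb+O_j(\ell^{j/2}\varepsilon_*).$$
The binomial sum is zero, and $\binom\ell j\ge(\ell/j)^j$. Maximizing over $R$ gives $\|F_\ell[T]\|\le C_j\varepsilon_*$. ∎

## 4 Finding the Influential Tensors

We now compute a small subspace that accounts for all influential tensors of a given order.

**Definition 4.1.** Let $A=(A_\ell)$ be a sequence of symmetric tensors, with $A_\ell$ of order $\ell$. A subspace $\mathcal U\subseteq\mathcal T_j$ *$\delta$-captures* $A$ if $\|A_\ell[T]\|\le\delta\|T\|$ for all $\ell\ge j$ and all $T\in\mathcal T_j$ orthogonal to $\mathcal U$.

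**Theorem 4.2.** *For each $j\ge0$ there is $c_j$ with the following property. Let $\delta,\mu\in(0,1/2]$, and let $f:\mathbb R^d\to[0,1]$ be log-concave with $\mathbf Ef\ge\mu$. Suppose we are given symmetric $\hat F_a$ with $\|\hat F_a-F_a\|\le(\delta\mu)^{c_j}$ for $1\le a\le2j$. Then in time $d^{O(j)}(\delta\mu)^{-O_j(1)}$ we can compute a subspace $\mathcal U_j(\delta)\subseteq\mathcal S_j$, of dimension at most $(\delta\mu)^{-c_j}$, that $\delta$-captures $(F_\ell)$.*

Theorem 3.1 does not give this directly, because forcing $T[F_1]=0$ can already cost about $d^{j-1}$ linear conditions. We handle the excess by induction on $j$.

**Proof.** For $j=0$, take $\mathcal U_0(\delta)=\mathbb R$. Let $j\ge1$ and $\tau=(\delta\mu)^c$, where $c$ is large in terms of $j$. We will choose $c_j\ge c$, so the estimates have error at most $\tau$ and norm at most $2$.

For $1\le a\le j$, view $\hat F_{2a}$ as a symmetric $d^a\times d^a$ matrix. Consider the span of $\hat F_a$ and of the eigenvectors of $\hat F_{2a}$ whose eigenvalues exceed $\tau$ in absolute value. Let $\mathcal G_a$ be an orthonormal basis of this span, so $|\mathcal G_a|\le5/\tau^2$. On $\mathcal S_j$, define the linear map
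$$\mathcal CT=(T[g])_{g\in\mathcal G_1\cup\dots\cup\mathcal G_j}.$$

Suppose that $\|T\|=1$ and $\|\mathcal CT\|\le\tau$. Then $\|T[F_a]\|\le\tau+2\tau$. Separating the small and large eigenvalues of $\hat F_{2a}$ also gives
$$|\langle F_{2a},T\circ_aT\rangle|\le\tau+\big|\mathrm{tr}(T_{(a)}^\top\hat F_{2a}T_{(a)})\big|\le2\tau+2\tau^2.$$
Thus $\omega(T)\le4\tau$. By Theorem 3.1 and the choice of $c$, we have $\|F_\ell[T]\|\le\delta/2$ for every $\ell\ge j$.

Now split the singular values of $\mathcal C$ at $\tau$. This gives a linear map $\mathcal D$, of norm at most $1/\tau$, such that every $T\in\mathcal S_j$ can be written as
$$T=T_0+\mathcal C^*\mathcal DT,\qquad\|T_0\|\le\|T\|,\qquad\|\mathcal CT_0\|\le\tau\|T_0\|.$$
Write $\mathcal DT=(R_g)_g$, so that $\mathcal C^*\mathcal DT=\mathrm{Sym}\sum_gg\otimes R_g$. Put $\delta'=\delta\tau^2/(5j)$, and impose on $T$ the linear conditions
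$$R_g\perp\mathcal U_{j-a}(\delta')\qquad\text{for all }1\le a\le j\text{ and }g\in\mathcal G_a.$$
Let $\mathcal U_j(\delta)$ be the orthogonal complement in $\mathcal S_j$ of the solution space. By induction, there are $(\delta\mu)^{-O_j(1)}$ conditions. Choose $c_j$ large enough to cover this count and the accuracy required by the recursive calls.

For a unit solution $T$, we have $\|F_\ell[g\otimes R_g]\|\le\|F_\ell[R_g]\|\le\delta'\|R_g\|$. By Cauchy–Schwarz,
$$\|F_\ell[T]\|\le\frac\delta2+\delta'\sum_g\|R_g\|\le\frac\delta2+\delta'\cdot\frac{\sqrt{5j}}{\tau}\cdot\frac1\tau\le\delta.$$
For a nonsymmetric $T\perp\mathcal U_j(\delta)$, apply this to $\mathrm{Sym}\,T$. All steps are linear algebra on matrices of size $d^{O(j)}(\delta\mu)^{-O_j(1)}$. ∎

## 5 Approximation by Products of Low-Order Tensors

This section uses the polynomial description of the target. We first bound the number of Hermite tensors that matter, and then describe their structure.

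### 5.1 Bounding the Degree

Kane's bound gives $\Gamma(K)=O(kr)$, which would already yield running time $d^{O(r)}2^{\mathrm{poly}(k/\epsilon)}$ for fixed $r$. The following estimate is needed only to make the dependence on $k$ quasipolynomial. We include a proof because we have no published reference for it.

**Lemma 5.1.** *If $\mathbf 1_K\in\mathcal C_{k,r}$ and $K$ has nonempty interior, then $\Gamma(K)\le8r\sqrt{\ln(ek)}$.*

For a polynomial $q$ of degree at most $r$, let $Z(q)=\{q=0,\ \nabla q\ne0\}$. At $x\in Z(q)$, let $\nu_x=\nabla q/\|\nabla q\|$ and let $\Pi$ be the projection onto $\nu_x^\perp$. Define
$$h_x=x\cdot\nu_x,\qquad S_x=\frac{\Pi\,\nabla^2q\,\Pi}{\|\nabla q\|},\qquad D_x(t)=e^{-th_x}\det(I+tS_x).$$
Let $M_x(R)$ be the maximum of $|D_x(t)|$ over complex $|t|\le R$. It is unchanged if $q$ is replaced by $-q$.

**Claim 5.2.** *For $R\ge0$, we have $\int_{Z(q)}M_x(R)\,d\sigma(x)\le8r\,e^{r^2R^2}$.*

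**Proof.** Fix $n\ge0$. Let $X$ be a $d\times(n+2)$ standard Gaussian matrix, and put $u(p)=q(Xp)$ for $p=(p_0,\dots,p_{n+1})$. On the unit sphere, consider
$$\Phi=\big(u,\ (p_0\partial_iu-p_i\partial_0u)_{1\le i\le n}\big).$$
By Bézout's theorem, every equation $\Phi=c$ has at most $2r^{n+1}$ nondegenerate solutions on the sphere. The area formula therefore gives
$$(2\xi)^{-n-1}\int\mathbf 1\{\|\Phi\|_\infty\le\xi\}\,|\det d\Phi|\,dp\le2r^{n+1}.\tag{4}$$
We will take expectations and let $\xi\to0$.

Write $p=(s\cos\beta,\sin\beta)$ with $s\in\mathbb S^n$ and $|\beta|<\pi/2$, and assume $p_0\ne0$. Let $e=(-s\sin\beta,\cos\beta)$. Complete $p,e$ to an orthonormal basis by $e_1,\dots,e_n$, which are tangent to the latitude sphere through $p$. Then $x=Xp$, $y=Xe$ and $Y=X[e_1\cdots e_n]$ are independent standard Gaussians. Moreover,
$$\Phi(p)=\big(q(x),\,JY^\top\nabla q(x)\big)$$
for an invertible matrix $J$ depending only on $p$.

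Suppose $\Phi(p)=0$ and $x\in Z(q)$, and put $\eta=y\cdot\nu_x$. Then $\partial_eu=\|\nabla q\|\eta$. The restriction of $u$ to the latitude sphere has a critical point at $p$, with Hessian
$$Y^\top\nabla^2q\,Y-\nabla q\cdot(x-y\tan\beta)\,I=\|\nabla q\|\big(Y^\top S_xY-(h_x+\lambda)I\big),\qquad\lambda=-\eta\tan\beta.$$
So $|\det d\Phi|=|\det J|\,\|\nabla q\|^{n+1}|\eta|\,|\det(Y^\top S_xY-(h_x+\lambda)I)|$.

By the coarea formula, the density of $\Phi(p)$ at zero contributes the weight
$$\frac{d\sigma(x)}{(2\pi)^{n/2}\,|\det J|\,\|\nabla q\|^{n+1}}.$$
Conditioning on $Y^\top\nu_x=0$ does not change the law of $Y^\top S_xY$. Put $P_{n,x}(\lambda)=\mathbf E_Y\det(Y^\top S_xY-(h_x+\lambda)I)$. Applying Fatou's lemma to (4), and then Jensen's inequality in $Y$, gives
$$\frac{|\mathbb S^n|}{(2\pi)^{n/2}}\int_{Z(q)}\mathbf E_\eta\int_{-\pi/2}^{\pi/2}|\eta|\cos^n\!\beta\;|P_{n,x}(\lambda)|\,d\beta\,d\sigma\le2r^{n+1}.$$

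The prefactor equals $2/\mathbf E|\eta|^n$. For fixed $\eta$, we have $|\eta|\cos^n\!\beta\,|d\beta|=(1+\lambda^2/\eta^2)^{-(n+2)/2}|d\lambda|$. Restrict to $|\lambda|\le1\le|\eta|$ and use $\Pr[|\eta|\ge1]\ge1/4$. This gives
$$\int_{Z(q)}\int_{-1}^1|P_{n,x}(\lambda)|\,d\lambda\,d\sigma\le8r\,\mathbf E\big(\sqrt2\,r|\eta|\big)^n.\tag{5}$$

By Cauchy–Binet, the expectation of an $a\times a$ principal minor of $Y^\top S_xY$ is $a!$ times the $a$-th elementary symmetric function of the eigenvalues of $S_x$. Hence
$$\sum_{n\ge0}P_{n,x}(\lambda)\frac{t^n}{n!}=e^{-\lambda t}D_x(t).$$
Multiply (5) by $R^n/n!$ and sum over $n$. The right side is at most $16re^{r^2R^2}$. The claim follows because $\int_{-1}^1|e^{-\lambda t}|\,d\lambda\ge2$ for all complex $t$. ∎

**Proof of Lemma 5.1.** Discard constant $q_i$ and replace the others by their square-free parts. Let $Q$ be the square-free part of their product. Then $\partial K\subseteq\{Q=0\}$, and the singular set of $\{Q=0\}$ is $\sigma$-null.

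Near any other point of $\partial K$, the hypersurface $\{Q=0\}$ has two sides, one inside $K$ and one outside. So near $\sigma$-almost every boundary point, $\partial K$ coincides with some $Z(q_i)$. Orient $\nu_x$ outward. By convexity, the eigenvalues $\kappa_i$ of $S_x$ are nonnegative.

The map $(x,t)\mapsto x+t\nu_x$ is injective for $t>0$, with Jacobian $\det(I+tS_x)$. Therefore
$$\int_{\partial K}\int_0^\infty D_x(t)e^{-t^2/2}\,dt\,d\sigma\le1.\tag{6}$$

For $\rho>0$, put $t_0=\rho(-1+\mathrm i\sqrt3)$ and $a_i=\rho\kappa_i$. Then
$$D_x(\rho)^2|D_x(t_0)|^2=\prod_i(1+a_i)^2(1-2a_i+4a_i^2)\ge\prod_i(1+8a_i^3)\ge1.$$
Hence $1/D_x(\rho)\le M_x(2\rho)$.

Let $s=\ln(ek)$ and $\rho=\sqrt s/(2r)$. We may assume $\Gamma:=\Gamma(K)\ge8r$. By Claim 5.2, the average of $1/D_x(\rho)$ under the probability measure $\sigma/\Gamma$ on $\partial K$ is at most $ke^s\le e^{2s}$.

The function $\log D_x$ is concave on $[0,\infty)$ and vanishes at zero. So $D_x(t)\ge D_x(\rho)^{t/\rho}$ for $0\le t\le\rho$. By Jensen's inequality, the average of $D_x(t)$ is at least $e^{-at}$ in this range, where $a=4r\sqrt s$. Since $1/a\le\min\{\rho,1/4\}$, inequality (6) gives
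$$1\ge\Gamma\int_0^{1/a}e^{-at-t^2/2}\,dt\ge\frac{\Gamma}{2a}.\qquad∎$$

### 5.2 Block Products

Fix $L\ge1$. A *block product* is a tensor $T_1\otimes\dots\otimes T_m$ of total order at most $L$, where each $T_i$ is a unit tensor of order between $1$ and $r$. The empty product is the scalar $1$. For $A\in\bigoplus_{\ell\le L}\mathcal S_\ell$, let $\|A\|_*$ be the maximum of $|\langle A,U\rangle|$ over block products $U$.

**Lemma 5.3.** *Let $f\in\mathcal C_{k,r}$ and $\alpha\in(0,1/2)$, and put $F=(F_0,\dots,F_L)$ and $B=(kL/\alpha)^{C_rL}$. There is $G\in\bigoplus_{\ell\le L}\mathcal S_\ell$ such that $\|F-G\|^2\le\alpha$ and $\langle A,G\rangle\le B\|A\|_*$ for all $A\in\bigoplus_{\ell\le L}\mathcal S_\ell$.*

**Proof.** Discard zero polynomials and normalize $\|q_i\|=1$. Write $f=\psi(q_1,\dots,q_k)$, where $\psi$ depends only on signs. Let
$$\chi(t)=\mathbf E_{z\sim\mathcal N(0,I_k)}\,\psi(t+\eta z),\qquad g=\chi(q_1,\dots,q_k).$$
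By Fact 2.2,
$$\|f-g\|^2\le\mathbf E|f-g|\le\sum_i\Pr[|q_i|\le\eta|z_i|]\le Ckr\eta^{1/r}.$$
Choose $\eta=(\alpha/(Ckr))^r$, and let $G$ consist of the Hermite tensors of $g$ of order at most $L$. Then $\|F-G\|^2\le\alpha$.

Gaussian integration by parts bounds every order-$m$ partial derivative of $\chi$ by $\eta^{-m}\sqrt{m!}$. By the chain rule and the symmetry of $A_\ell$, the quantity $\sqrt{\ell!}\,\langle A_\ell,G_\ell\rangle=\mathbf E\langle A_\ell,\nabla^\ell g\rangle$ is a sum of at most $(kL)^L$ terms
$$\mathbf E\Big[\partial_{i_1}\cdots\partial_{i_m}\chi(q)\,\big\langle A_\ell,\nabla^{j_1}q_{i_1}\otimes\dots\otimes\nabla^{j_m}q_{i_m}\big\rangle\Big],\qquad j_1+\dots+j_m=\ell.$$
A term vanishes unless all $j_s\le r$. In that case the inner product is at most $\|A\|_*\prod_s\|\nabla^{j_s}q_{i_s}(x)\|$ in absolute value. Since $\mathbf E\|\nabla^jq_i\|^2\le r!$, Hölder's inequality and Fact 2.2 bound the expectation of this product by $(r!\,(2L)^r)^{L/2}$. Summing over all terms and all $\ell\le L$ proves the lemma. ∎

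## 6 The Learning Algorithm

Set $\alpha=\epsilon/60$. By Lemma 5.1 and Fact 2.4, we can fix $L=O(r^2\log(2k)/\epsilon^2)$ so that $\sum_{\ell>L}\|F_\ell\|^2\le\alpha$. Take $F$ and $B$ from Lemma 5.3, and put
$$\delta=\frac{\alpha}{4LB},\qquad\theta=\frac{\alpha}{4B^2},\qquad N=\Big\lceil\frac{\ln(1/\alpha)}\theta\Big\rceil,\qquad N'=\Big\lceil\frac{1000(L+1)2^LB^2}\alpha\Big\rceil.$$

**Algorithm 1 (ConvexPTFLearning).**

1. Estimate $\mathbf Ef$ within $\epsilon/4$. If the estimate is at most $3\epsilon/4$, return $0$.
2. Use Theorem 4.2, with $\mu=\epsilon/2$, to compute subspaces $\mathcal U_1,\dots,\mathcal U_r$ that $\delta$-capture $F$.
3. Set $A=0\in\bigoplus_{\ell\le L}\mathcal S_\ell$. Repeat $N$ times:
   - (a) For each $1\le j\le r$, compute $\mathcal V_j\subseteq\mathcal T_j$, of dimension at most $4B^2/\delta^2$, that $\delta$-captures $A$. Put $\mathcal W_j=\mathcal U_j+\mathcal V_j$.
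   - (b) For each sequence $(j_1,\dots,j_m)$ in $\{1,\dots,r\}$ with sum at most $L$, including the empty one, consider the space $\mathcal W_{j_1}\otimes\dots\otimes\mathcal W_{j_m}$. Compute an element of it within $\delta$ of the projection of $F-A$.
   - (c) Let $\hat X$ be the longest of these elements, and let $X=\hat X/\|\hat X\|$, with $X=0$ if $\hat X=0$. Set $A\leftarrow(1-\theta)A+\theta B\,\mathrm{Sym}\,X$.
4. Draw standard Gaussians $y_1,\dots,y_{N'}$. Return $h=\mathbf 1\{\tilde p\ge1/2\}$, where
$$\tilde p(x)=\frac1{N'}\sum_{s=1}^{N'}\sum_{\ell\le L}\frac{\mathrm{Re}\,\langle A_\ell,(x+\mathrm iy_s)^{\otimes\ell}\rangle}{\sqrt{\ell!}}.$$

**Proof of Theorem 1.2.** We first prove correctness, assuming that all estimates succeed. If the algorithm stops in Step 1, then $\mathbf Ef\le\epsilon$. Otherwise $\mathbf Ef\ge\epsilon/2$, so Step 2 is valid. Throughout Step 3 we have $\|A\|\le B$.

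**Finding a good direction.** Fix a round and put $\Delta=F-A$. Each $\mathcal W_j$ $2\delta$-captures $\Delta$. Take a block product attaining $\|\Delta\|_*$, and replace its factors one at a time by their projections onto the spaces $\mathcal W_j$. Since $\Delta$ is symmetric, each replacement changes the inner product with $\Delta$ by at most $2\delta$.

The resulting tensor has norm at most one and lies in one of the spaces of Step 3(b). So some projection of $\Delta$ has norm at least $\|\Delta\|_*-2L\delta$. It follows that
$$\langle\Delta,X\rangle\ge\|\hat X\|-\delta\ge\|\Delta\|_*-(2L+2)\delta.$$
By Lemma 5.3 and the choice of $\delta$, this gives $B\langle\Delta,X\rangle\ge\langle\Delta,G\rangle-\alpha$.

**Convergence.** Let $D=B\,\mathrm{Sym}\,X-A$. Then $\|D\|\le2B$, and
$$\langle\Delta,D\rangle\ge\|\Delta\|^2-\langle\Delta,F-G\rangle-\alpha\ge\tfrac12\|\Delta\|^2-\tfrac32\alpha.$$
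The next residual is $\Delta-\theta D$, which satisfies
$$\|\Delta-\theta D\|^2\le(1-\theta)\|\Delta\|^2+3\theta\alpha+4\theta^2B^2=(1-\theta)\|\Delta\|^2+4\theta\alpha.$$
After $N$ rounds, $\|F-A\|^2\le5\alpha$. Thus the polynomial $p=\sum_\ell H_{A_\ell}$ satisfies $\|f-p\|^2\le6\alpha$.

For each $x$, the value $\tilde p(x)$ is an average of independent unbiased estimates of $p(x)$. By Fact 2.1(1), $\mathbf E\|\tilde p-p\|^2\le(L+1)2^LB^2/N'$. So $\|\tilde p-p\|^2\le\alpha$ with probability at least $0.999$, and then
$$\Pr[h\ne f]\le4\|f-\tilde p\|^2\le56\alpha\le\epsilon.$$

**Implementation.** We never write down a high-order tensor. Let $n\ge2$ bound the dimensions of all $\mathcal W_j$. By Theorem 4.2, we may take $n=(kL/\epsilon)^{O_r(L)}$.

Expand each $X$ in products of orthonormal bases of the spaces $\mathcal W_j$. Then $A$ is stored as a list of at most $Nn^L$ terms $c\,\mathrm{Sym}\,U$, where $|c|\le B$ and $U$ is a block product stored by its factors. The value $\langle\mathrm{Sym}\,U,z^{\otimes\ell}\rangle$ is a product of polynomials of degree at most $r$ in $z$. This lets us evaluate $\tilde p$.

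We use two unbiased estimators, each costing $d^{O(r)}\mathrm{poly}(L)$ operations per sample.

- *Inner products with $F$.* For a block product $U$ of order $\ell$, the variable $f(x)\,\mathrm{Re}\langle U,(x+\mathrm iy)^{\otimes\ell}\rangle/\sqrt{\ell!}$ has mean $\langle F_\ell,U\rangle$ and second moment at most $2^\ell$. The same formula estimates the entries of $F_1,\dots,F_{2r}$ for Step 2.
- *Inner products of stored tensors.* Suppose $V$ and $V'$ have norm at most one, and each factors over some partition of the index positions into blocks of size at most $r$. Sample an index $I$ with probability $V_I^2/\|V\|^2$, block by block, and output $\|V\|^2V'_I/V_I$. Output $0$ if $V=0$. This has mean $\langle V,V'\rangle$ and second moment at most one.

The second estimator handles $\mathrm{Sym}\,U$ by first permuting the index positions at random. It also handles contractions with standard basis tensors, since fixing indices preserves the product form and does not increase the norm.

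For Step 3(b), estimate every coordinate of each of the at most $2^L$ projections within $\delta n^{-L/2}$.

For Step 3(a), let $M_j$ be the $d^j\times d^j$ matrix with entries $\sum_{\ell\ge j}\langle A_\ell[e_I],A_\ell[e_J]\rangle$. It is positive semidefinite, has trace at most $B^2$, and satisfies $\langle T,M_jT\rangle=\sum_{\ell\ge j}\|A_\ell[T]\|^2$. Compute a symmetric estimate with entrywise error at most $\delta^2/(4d^j)$. Let $\mathcal V_j$ be the span of its eigenvectors with eigenvalue at least $\delta^2/2$.

On unit tensors, the quadratic form of $M_j$ is at most $\delta^2$ on $\mathcal V_j^\perp$ and at least $\delta^2/4$ on $\mathcal V_j$. This gives both the capturing property and the dimension bound.

**Complexity.** By Chebyshev's inequality and a union bound, all estimates succeed with probability at least $0.995$ using total time and samples
$$d^{O(r)}\,\mathrm{poly}(N,N',n^L,B/\delta)\,(\delta\epsilon)^{-O_r(1)}=d^{O(r)}(kL/\epsilon)^{O_r(L^2)}.$$
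Substituting the value of $L$ completes the proof. ∎

The algorithm uses labels only to estimate correlations $\mathbf E[fH_U]$. After the usual truncation of $H_U$, these are statistical queries.

## 7 Statistical Query Lower Bound

An SQ algorithm [Kea98] submits functions $\psi:\mathbb R^d\times\{0,1\}\to[-1,1]$. For each one it receives an adversarially chosen value within $\tau$ of $\mathbf E\,\psi(x,f(x))$. Our hard instance is a ball with small periodic ridges in a hidden direction. The curvature of the ball keeps the set convex.

**Proof of Theorem 1.3.** Let $d\ge10$.

**The construction.** For a unit vector $v$, let $f_v$ be the indicator of the intersection of the $2d+3$ ellipsoids
$$\|x\|^2-\tfrac12\big(v\cdot x-i/\sqrt d\big)^2\le d,\qquad i\in\mathbb Z,\ |i|\le d+1.$$
We claim that
$$f_v(x)=g_{\|x\|}(\sqrt d\,v\cdot x),\qquad\text{where}\quad g_\rho(u)=\mathbf 1\{\mathrm{dist}(u,\mathbb Z)^2\ge2d(\rho^2-d)\}.$$
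Put $t=|v\cdot x|$ and $t_*=(d+1)/\sqrt d$. If $t\le t_*$, the tightest constraint comes from the integer nearest to $\sqrt d\,v\cdot x$, which gives the formula. If $t>t_*$, then $\|x\|^2-\frac12(t-t_*)^2\ge t_*^2>d+2$, and both sides are zero.

Let $\bar f(x)=\int_0^1g_{\|x\|}(u)\,du$ and $\Delta_v=f_v-\bar f$. Note that $\bar f$ does not depend on $v$.

If $\|x\|^2-d\in[\frac1{128d},\frac9{128d}]$, then $\bar f(x)\in[1/4,3/4]$, and so $|\Delta_v(x)|\ge1/4$. The density of $\|x\|^2$ is $\Omega(d^{-1/2})$ on $[d,d+1]$. Hence $\|\Delta_v\|^2\ge c_0d^{-3/2}$ for a constant $c_0>0$.

**Pairwise correlations.** Let $s$ be uniform on $\mathbb S^{d-1}$, and put $m=d/2-1$. The Fourier transform of the sphere is
$$\mathbf E\,e^{\mathrm iw\cdot s}=m!\,(2/\|w\|)^mJ_m(\|w\|),$$
where $m!$ is defined through the Gamma function and $J_m$ is the Bessel function. Since $|J_m|\le1$ and $m!\le m^m$, its absolute value is at most $(d/\|w\|)^m$.

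Suppose $|v\cdot v'|\le1/2$. Then $\|av+bv'\|^2\ge|ab|$ for all integers $a,b$. Condition on $\|x\|=\rho$, where we may assume $\rho\ge\sqrt d$ because otherwise $\Delta_v=0$. Expand $g_\rho$ in its Fourier series, whose $a$-th coefficient has absolute value at most $1/(\pi|a|)$ for $a\ne0$. Applying the bound above with $w=2\pi\sqrt d\,\rho\,(av+bv')$ gives
$$|\mathbf E[\Delta_v\Delta_{v'}]|\le\sum_{a,b\ne0}\frac{(2\pi\sqrt{|ab|})^{-m}}{\pi^2|ab|}\le(2\pi)^{-m}\le2^{-d}.$$

**The oracle.** By choosing random unit vectors, we obtain a set $V$ with $2^{\Omega(d)}\le|V|\le2^d$ whose pairwise inner products are at most $1/2$ in absolute value. The Gram matrix of $(\Delta_v)_{v\in V}$ then has operator norm at most $2$.

For a query $\psi$, put $\psi'=\psi(\cdot,1)-\psi(\cdot,0)$. Then
$$\mathbf E\,\psi(x,f_v(x))=\mathbf E[\psi(x,0)+\psi'\bar f]+\mathbf E[\psi'\Delta_v].$$
The oracle returns the first term whenever that answer is valid. Since $\sum_v\mathbf E[\psi'\Delta_v]^2\le2\|\psi'\|^2\le8$, it is valid for all but $8/\tau^2$ choices of $v$.

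Fix the randomness of the algorithm. For all but $8Q/\tau^2$ choices of $v$, it sees the same answers and returns the same hypothesis. Take $c=c_0/2$. For large $d$, distinct targets disagree with probability at least $2c_0d^{-3/2}-2^{1-d}>2\epsilon$, so this hypothesis succeeds for at most one of them.

For uniformly random $v\in V$, the success probability is therefore at most $(8Q/\tau^2+1)/|V|$. This forces $Q/\tau^2\ge2^{\Omega(d)}$. ∎
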